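# Communication-free current sharing in time-varying resistive DC microgrids: a sharp factor of two in the voltage band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact current sharing in DC microgrids is usually obtained by adding communication to droop control. This paper determines what the communication is worth when lines and loads vary arbitrarily in time. The network is resistive, the converters respond instantaneously, each reduced load is within the rating of its converter, and sharing refers to long-run average currents.

Networks are classified by an inversion voltage, which on a common bus is at most the largest rated cable drop. On the class with inversion voltage at most $S$, the critical width of the voltage band is $S$ with communication and $2S$ without it. Above $2S$, one decentralized controller works for every size and topology. It needs timers that run at equal rates and start within a known interval, and an arbitrarily small margin beyond the rated current range. Below $2S$, no decentralized controller satisfying a mild regularity condition works, even with a common clock and known lines. Linear decentralized controllers fail for every band, and on two identical nodes static droop is optimal among them.

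## I. Introduction

The converters of a DC microgrid should supply the load in proportion to their ratings while keeping their voltages in a prescribed band. Droop control needs only local measurements, but line drops make its sharing inexact [2]. Distributed control removes the error by exchanging current ratios between neighbors.

In [1], Xiang, Wang, Li and Wei gave sufficient conditions for the semistability of such a controller with a constant conductance matrix $Y$. They motivated communication by the absence of a network-wide variable like the AC frequency, and left general time-varying $Y$ open. Later work treats plug-and-play operation [3], nonlinear loads [4] and voltage containment [5], again with communication.

Several methods avoid a separate communication network. In [6]–[8], the current is encoded in the frequency of an injected signal, and another communication-free scheme is given in [9]. In [10], data are modulated on the bus voltage, assuming at most one load change per bit. To our knowledge, these works give no guarantee for arbitrary networks under arbitrary load variations, and no lower bound valid for all decentralized controllers. The difficulty is that a local load can imitate or cancel the current caused by another converter.

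This paper finds the threshold at which that difficulty can be overcome. The model is the resistive model of [1], with measurable $Y(t)$ and loads within the local ratings. Let $W$ be the width of the band, and let $S$ bound the inversion voltage defined in Section II. The results on average current sharing are as follows.

1. No linear decentralized controller is exact on any network. On two identical nodes the best worst-case error is $S/(S+W)$, attained by static droop.
2. If $W<2S$, every regular decentralized controller has worst-case error at least $1/2-W/(4S)$.
3. If $W>2S$, an explicit decentralized controller keeps the differences between the delivered per-unit charges bounded for all time. The bound is independent of the size, the topology and the speed of variation. The controller uses instantaneous current limiting with a small margin, and equal-rate timers started within a known interval.

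With communication the threshold is $S$.

Encoding current in a frequency comes from [6]–[8]. Correcting set-points by accumulated output at common events appears in [11], where the events are communicated. Our pulse alignment follows the approximate agreement and clock synchronization methods of [12], [13]. The lower bounds splice executions as in [14].

Section II gives the model and the lower bounds. Section III presents the controller, its stability and its steady state. Section IV gives examples, and Section V concludes.

## II. Limits of decentralized control

### A. Dynamic model

After network reduction as in [1], there are $n\ge2$ generator nodes with voltages $u_k$, currents $i_k$ and ratings $I_k^{max}$. Let $G_{kj}=G_{jk}\ge0$ be the branch conductances, $G_{kk}\ge0$ the shunt conductances and $J_k$ the current loads. Then $i=Yu+J$, where $Y=Y_c+Y_s$ is the sum of the branch and shunt parts. The current ratios $r_k=i_k/I_k^{max}$ satisfy

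$$
r_k=\sum_{j\ne k}a_{kj}(t)(u_k-u_j)+d_k(t,u_k),\qquad
a_{kj}=\frac{G_{kj}}{I_k^{max}},\quad d_k(t,v)=\frac{G_{kk}(t)v+J_k(t)}{I_k^{max}}.
\tag{II.1}
$$

We write this as $r=Au+d$. The voltage band is $\mathcal B=[V_-,V_+]$, with width $W>0$ and midpoint $V$. For a vector $x$, let $\operatorname{osc}x=\max_kx_k-\min_kx_k$.

A microgrid is *admissible* if its coefficients are measurable in $t$, its lines form a connected graph at each $t$, and

$$
0\le d_k(t,v)\le1\qquad\text{for all }k,\ t\text{ and }v\in\mathcal B.
\tag{II.2}
$$

Thus no converter is overloaded when all voltages are equal. This corresponds to the no-overload assumption of [1, Section III-B] with zero droop. No bound is placed on the speed of variation.

Let $q_k(t)=\int_0^tr_k$ be the per-unit charge. The *sharing error* of a controller is

$$
\mathcal E=\sup\ \limsup_{t\to\infty}\frac{\operatorname{osc}q(t)}t ,
$$

with the supremum over the microgrids considered and their closed-loop trajectories. Sharing is *exact* if $\mathcal E=0$. For the controller of [1], bounded integrator states are equivalent to bounded $\operatorname{osc}q$.

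For fixed $A$, call $(u,r)\in\mathbb R^n\times[0,1]^n$ a *rated pair* if $r-Au\in[0,1]^n$. Define

$$
\begin{aligned}
\Delta_A&=\max\{\operatorname{osc}u:\ (u,\rho\mathbf1)\text{ is rated for some }\rho\},\\
S_A&=\sup\{u_i-u_j:\ (u,r)\text{ is rated and }r_i<r_j\}.
\end{aligned}
$$

The *inversion voltage* $S_A$ is the largest voltage lead that a converter can have over another while carrying a smaller ratio. For $S>0$, let $\mathcal C(S)$ be the class of admissible microgrids, of any size, with $S_{A(t)}\le S$ for all $t$.

**Lemma 1.**

1. Every rated pair has $\operatorname{osc}u\le2\Delta_A$. Moreover, $\Delta_A\le S_A\le2\Delta_A$.
2. If a controller of any architecture shares exactly within $\mathcal B$, for fixed $A$ and all constant admissible loads, then $W\ge\Delta_A$.

*Proof:* For a rated pair, $|(Au)_k|\le1$, so $(u/2,\mathbf1/2)$ is rated. Hence $\operatorname{osc}u\le2\Delta_A$ and $S_A\le2\Delta_A$.

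Let $(u^*,\rho\mathbf1)$ be rated with $u_i^*-u_j^*=\Delta_A$, and let $\chi$ be the $j$th unit vector. The pair $(0,\chi)$ is rated, and rated pairs form a convex set. Thus $(\lambda u^*,\lambda\rho\mathbf1+(1-\lambda)\chi)$ is rated and has $r_i<r_j$ for $0<\lambda<1$. Letting $\lambda\to1$ gives $S_A\ge\Delta_A$.

For the second statement, take the constant current load $d=\rho\mathbf1-Au^*$. Then $r-\rho\mathbf1=A(u-u^*)$, and the rating-weighted mean of $r$ is $\rho$. Exact sharing forces $A(\bar u(t)-u^*)\to0$, where $\bar u(t)\in\mathcal B^n$ is the average of $u$ over $[0,t]$. By connectivity, $\operatorname{osc}\bar u(t)\to\Delta_A$. ∎

Suppose, for example, that the converters reach a common bus through cables with rated voltage drops $D_k$. For a rated pair with $r_i<r_j$,

$$
u_i-u_j=D_i(r_i-d_i)+D_j(d_j-r_j)\le D_ir_i+D_j(1-r_j)\le\max_kD_k .
\tag{II.3}
$$

So $S_A\le\max_kD_k$, whatever the number of converters.

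The *two-node network* has equal ratings and $a_{12}=1/(2S)$. With $x_k=(u_k-V_-)/(2S)$ and $w=W/(2S)$, it reads

$$
r_1=x_1-x_2+d_1,\qquad r_2=x_2-x_1+d_2,
\tag{II.4}
$$

and the band is $0\le x_k\le w$. Subtracting the equations shows that $\Delta_A=S_A=S$.

### B. Linear control

As in [15], a decentralized controller at node $k$ is identified with its *behavior*, the set of measurable terminal waveforms $(u_k(\cdot),r_k(\cdot))$ that it can exhibit. A closed-loop trajectory consists of one waveform from each behavior, jointly satisfying (II.1).

This allows memory, a common clock, different laws at different nodes, and knowledge of the lines. Every linear controller has a convex behavior, even if it is time-varying or has offsets and delays.

**Theorem 1.** Fix $A$ and let the loads range over all admissible ones. Suppose that the behaviors are convex, and that closed-loop trajectories exist and stay in $\mathcal B$. Then

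$$
\mathcal E\ge\frac1{4+2W\max_kA_{kk}}>0 .
$$

On the two-node network, $\mathcal E\ge S/(S+W)$, with equality for the droop law $u_k=V_+-Wr_k$.

*Proof:* Let $(u^0,r^0)$ and $(u^1,r^1)$ be trajectories for $d\equiv0$ and $d\equiv\mathbf1$. For $\lambda_k\in[0,1]$, let node $k$ follow $\lambda_k(u_k^1,r_k^1)+(1-\lambda_k)(u_k^0,r_k^0)$. These waveforms satisfy (II.1) with the current loads

$$
d_k=\lambda_k+\sum_{j\ne k}a_{kj}(\lambda_j-\lambda_k)(u_j^1-u_j^0).
\tag{II.5}
$$

Take $\lambda_1=\frac12\pm s$ and all other $\lambda_k=\frac12$, where $s=1/(2+2W\max_kA_{kk})$. Both loads are admissible by (II.5). The two resulting values of $r_1-r_2$ differ by $2s(r_1^1-r_1^0)$.

The weighted means of $r^1$ and $r^0$ are $1$ and $0$. So the time average of $r_1^1-r_1^0$ has lower limit at least $1-2\mathcal E$. Thus $2\mathcal E\ge2s(1-2\mathcal E)$, which is the first bound.

On two nodes, take $(\lambda_1,\lambda_2)=(\frac12\pm s,\frac12\mp s)$ with $s=1/(2+4w)$. Then $|d_k-\frac12|\le s+2sw=\frac12$. The two values of $r_1-r_2$ differ by
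$$
2s(r_1^1+r_2^1-r_1^0-r_2^0)=4s .
$$
Hence $\mathcal E\ge2s=S/(S+W)$.

Under droop, a maximal voltage above $V_+$ would give $r_k<0$, whereas (II.1) gives $r_k\ge d_k\ge0$. The lower bound $V_-$ follows in the same way. Finally, (II.4) gives $r_1-r_2=(d_1-d_2)/(1+2w)$, which proves equality. ∎

### C. Nonlinear control

Call a controller on the two-node network *regular* if it has at least one response with voltage in $\mathcal B$ whenever

- the far end of the line is held at a prescribed measurable voltage in $\mathcal B$, and
- the local load is a prescribed measurable function with values in $[0,1]$.

For example, every sampled-data controller with a voltage command saturated to $\mathcal B$ is regular.

**Theorem 2.** Consider decentralized controllers on the two-node network, with all admissible loads.

1. If they are regular and $W<2S$, then
$$
\mathcal E\ge\frac12-\frac W{4S}.
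$$
2. Suppose they share exactly, for any $W$. Then, for all but countably many $\rho\in(0,1)$, every trajectory with load $d\equiv\rho\mathbf1$ and continuous voltages in $\mathcal B$ satisfies
$$
\max_k\Big(\limsup_{t\to\infty}u_k-\liminf_{t\to\infty}u_k\Big)\ge2S\min(\rho,1-\rho).
$$

*Proof:* 1) Here $w<1$. Let $x_1^\circ$ be a response of node 1 to the far-end voltage $V_+$ and load $1$. Let $x_2^\circ$ be a response of node 2 to $V_-$ and load $0$. Their currents are

$$
r_1^\circ=x_1^\circ+1-w,\qquad r_2^\circ=x_2^\circ .
$$

We form three closed-loop trajectories.

(a) Node 1 follows $x_1^\circ$, and node 2 responds to it with $d_2=1$. Equation (II.4) holds with $d_1=1-w+x_2$. Since $x_2\ge0$, we have $r_2-r_1\ge w-2x_1^\circ$.

(b) Node 2 follows $x_2^\circ$, and node 1 responds to it with $d_1=0$. Equation (II.4) holds with $d_2=x_1$. Since $x_1\le w$, we have $r_2-r_1\ge2x_2^\circ-w$.

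(c) The nodes follow $x_1^\circ$ and $x_2^\circ$. Equation (II.4) holds with $d_1=1-w+x_2^\circ$ and $d_2=x_1^\circ$. Here $r_1-r_2=x_1^\circ-x_2^\circ+1-w$.

All these loads lie in $[0,1]$, because $0\le x_k\le w<1$. At every instant,

$$
(r_2-r_1)^{(a)}+(r_2-r_1)^{(b)}+2(r_1-r_2)^{(c)}\ge2(1-w).
$$

Averaging in time gives $4\mathcal E\ge2(1-w)$.

2) Suppose that uncountably many $\rho$ have a trajectory $x^\rho$ violating the bound. For each, choose a rational $\ell<\min(\rho,1-\rho)$, an integer $t_0$, and two rational intervals of length $\ell$ containing $x_1^\rho(t)$ and $x_2^\rho(t)$ for $t\ge t_0$.

Uncountably many $\rho$ share these data. Since $C([0,t_0];\mathbb R^2)$ is separable, two of them, $\rho\ne\rho'$, satisfy $\|x^\rho-x^{\rho'}\|_\infty\le\ell$ on $[0,t_0]$, and hence for all time.

Let node 1 follow its waveform for $\rho$ and node 2 its waveform for $\rho'$. This is a trajectory for the admissible loads

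$$
d_1=\rho+x_2^{\rho'}-x_2^\rho,\qquad d_2=\rho'+x_1^\rho-x_1^{\rho'}.
$$

By exactness in the two original trajectories, its average ratios are $\rho$ and $\rho'$. This contradicts exactness. ∎

**Remark 1.** The first bound also holds for large systems. Take a common bus with all $D_k=S$, split into two groups of equal total rating, with equal $d_k$ inside each group. The weighted group means satisfy (II.4), and each group sees the other only through $d_1-x_2$ or $d_2-x_1$. The proof therefore applies to two regular groups, even with free communication inside each.

## III. Pulse-timed current sharing control

Fix $0<\eta\le1/8$ and put $\phi(v)=(v-V_-)/W$. Each converter is a current-limited voltage source with set-point $e_k\in\mathcal B$. Its limits move slightly with the set-point:

$$
\underline r_k=\eta(\phi(e_k)-2),\qquad \overline r_k=\underline r_k+1+3\eta .
$$

It holds $u_k=e_k$ unless a limit is reached. Precisely,

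$$
\underline r_k\le r_k\le\overline r_k,\qquad
r_k<\overline r_k\Rightarrow u_k\ge e_k,\qquad
r_k>\underline r_k\Rightarrow u_k\le e_k .
\tag{III.1}
$$

Note that $-2\eta\le\underline r_k\le-\eta$ and $1+\eta\le\overline r_k\le1+2\eta$. In particular, $-\frac14\le r_k\le\frac54$.

Choose any time unit $\Lambda>0$ and an integer $N$ with $(1-2\eta)^N\le\eta$. Set

$$
B=(5N+3)\Lambda,\qquad T=\frac{5B}\eta,\qquad \kappa=\frac{\eta\Lambda}{2T}.
$$

Controller $k$ starts at an arbitrary time $p_k^0\in[0,\Lambda]$, before which $e_k=V$. It follows three rules.

*Timer.* The cycles begin at times $p_k^m$ determined by

$$
\int_{p_k^m}^{p_k^{m+1}}(1+\kappa r_k)\,dt=T .
\tag{III.2}
$$

*Burst.* Each cycle begins with $N$ rounds. Put $t_k^0=p_k^m$. In round $l=0,\dots,N-1$, the set-point is $V_+$ on $[t_k^l,t_k^l+2\Lambda)$. It is then $V_-$ until

$$
t_k^{l+1}=t_k^l+4\Lambda+\int_{t_k^l+\Lambda}^{t_k^l+3\Lambda}\phi(u_k)\,dt .
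\tag{III.3}
$$

*Hold.* For the rest of the cycle, the set-point is

$$
e_k^m=V+\frac W{2\Lambda}(p_k^m-c_k^m),\qquad c_k^m=t_k^N-5N\Lambda,
\tag{III.4}
$$

clipped to $\mathcal B$. Under the hypotheses of Theorem 3, the clipping is never active.

**Remark 2.** Formula (III.4) depends only on the duration of the converter's own burst. A converter that has supplied too little charge starts late. The lines make all bursts end almost together, so its burst is short and it raises its set-point. No converter needs an identifier, the number of nodes or any line parameter.

### A. Stability analysis

The first lemma collects the properties of the network that are needed.

**Lemma 2.** For a microgrid in $\mathcal C(S)$, any $t$ and any $e\in\mathcal B^n$, equations (II.1) and (III.1) have a solution. Every solution satisfies:

- **P1)** $\min e\le u_k\le\max e$ for all $k$;
- **P2)** $\operatorname{osc}u\le2(1+3\eta)S$;
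- **P3)** if $e_i-e_j>(1+3\eta)S$, then $r_i-r_j\ge\eta(e_i-e_j)/W$.

*Proof:* The equations are the optimality conditions of the convex function

$$
\tfrac12u^TYu+J^Tu+\sum_kI_k^{max}\max\{\underline r_k(e_k-u_k),\ \overline r_k(e_k-u_k)\}.
\tag{III.5}
$$

It is the sum of $\frac12u^TY_cu\ge0$ and one function of each $u_k$. By (II.2), the $k$th function has slope at least $\eta I_k^{max}$ above $V_+$ and at most $-\eta I_k^{max}$ below $V_-$. So a minimizer exists.

If a maximal voltage $u_k$ exceeds $\max e$, then (III.1) gives $r_k=\underline r_k<0$. But (II.1) gives $r_k\ge d_k(t,u_k)\ge d_k(t,V_-)\ge0$. The argument for a minimal voltage is symmetric. This proves P1.

Put $\tilde r=(r-\underline r)/(1+3\eta)\in[0,1]^n$. By P1, $d\in[0,1]^n$, so

$$
\tilde r-A\frac u{1+3\eta}=\frac{d-\underline r}{1+3\eta}\in[0,1]^n .
$$

Thus $(u/(1+3\eta),\tilde r)$ is rated, and Lemma 1 gives P2.

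If $\tilde r_i<\tilde r_j$, then $r_i<\overline r_i$ and $r_j>\underline r_j$. Hence $e_i-e_j\le u_i-u_j\le(1+3\eta)S$. The hypothesis of P3 therefore forces $\tilde r_i\ge\tilde r_j$, which is its conclusion. ∎

If the solution is not unique, any measurable choice is allowed, such as the minimizer of least norm. By P1, each round lasts between $4\Lambda$ and $6\Lambda$. By (III.2), every cycle length satisfies

$$
T-\tfrac58\eta\Lambda\ \le\ \frac T{1+5\kappa/4}\ \le\ p_k^{m+1}-p_k^m\ \le\ \frac T{1-\kappa/4}\ \le\ T+\tfrac14\eta\Lambda .
\tag{III.6}
$$

So each burst ends within its cycle, and the closed loop is defined for all time.

From now on assume

$$
2(1+3\eta)S<(1-2\eta)W .
\tag{III.7}
$$

Whenever $W>2S$, this holds for all sufficiently small $\eta$.

**Lemma 3.** If $\operatorname{osc}p^m\le\Lambda$, then

$$
\min p^m\le c_k^m\le\max p^m\quad\text{for all }k,\qquad \operatorname{osc}c^m\le\eta\Lambda .
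$$

*Proof:* Suppose that $\alpha=\min t^l$ and $\beta=\max t^l$ satisfy $\beta-\alpha\le\Lambda$. The integration window in (III.3) lies in $[\beta,\alpha+4\Lambda]$, so all converters are in round $l$ throughout its interior. The window also contains $[\alpha+2\Lambda,\beta+2\Lambda]$.

In the part of the window before $\alpha+2\Lambda$, all set-points equal $V_+$, so $\phi(u_k)=1$ by P1. In the part after $\beta+2\Lambda$, they all equal $V_-$, so $\phi(u_k)=0$. Therefore

$$
t_k^{l+1}=\alpha+5\Lambda+\int_{\alpha+2\Lambda}^{\beta+2\Lambda}\phi(u_k)\,dt .
\tag{III.8}
$$

The interval of integration no longer depends on $k$. Since $0\le\phi(u_k)\le1$, we have $t_k^{l+1}-5\Lambda\in[\alpha,\beta]$. By P2 and (III.7),

$$
\operatorname{osc}t^{l+1}\le\frac{2(1+3\eta)S}W(\beta-\alpha)\le(1-2\eta)\operatorname{osc}t^l .
$$

Induction over the $N$ rounds completes the proof. ∎

**Theorem 3.** Assume (III.7). For every microgrid in $\mathcal C(S)$ and all starting times in $[0,\Lambda]$, the controller (III.1)–(III.4) gives, for all $t\ge0$,

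$$
u_k(t)\in\mathcal B,\qquad -2\eta\le r_k(t)\le1+2\eta,\qquad \operatorname{osc}q(t)\le\frac{5T}\eta .
$$

In particular, sharing is exact.

*Proof:* The first two statements follow from P1 and (III.1). We next show by induction that $\operatorname{osc}p^m\le\Lambda$. This holds for $m=0$.

Assume it for $m$. By Lemma 3, the set-points (III.4) lie in $\mathcal B$. By Lemma 3 and (III.6), all converters hold these set-points on

$$
H^m=[\max p^m+5N\Lambda,\ \min p^m+T-\Lambda].
$$

This interval has length at least $T-(5N+2)\Lambda$. The part of any converter's $m$th cycle outside it has length at most $B$.

Let $Q_k^m$ be the integral of $r_k$ over that cycle. Equation (III.2) gives

$$
p_k^{m+1}=p_k^m+T-\kappa Q_k^m .
\tag{III.9}
$$

Fix an ordered pair $i,j$. There are two cases.

i) $p_i^m-p_j^m\le(1-\eta)\Lambda$. By (III.6), the two cycle lengths differ by less than $\eta\Lambda$. Hence $p_i^{m+1}-p_j^{m+1}\le\Lambda$.

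ii) $p_i^m-p_j^m>(1-\eta)\Lambda$. Lemma 3 and (III.7) give

$$
e_i^m-e_j^m\ge\tfrac12(1-2\eta)W>(1+3\eta)S .
$$

By P3, $r_i-r_j\ge\frac38\eta$ throughout $H^m$, however the lines and loads vary. Outside $H^m$, use $r_i\ge-\frac14$ and $r_j\le\frac54$. Then

$$
Q_i^m-Q_j^m\ge\tfrac38\eta(T-B)-\tfrac32B=\tfrac38(1-\eta)B>0 .
$$

By (III.9), $p_i^{m+1}-p_j^{m+1}<p_i^m-p_j^m\le\Lambda$. This completes the induction.

It remains to bound the charges. Define
$$
\theta_k(t)=\int_{p_k^0}^t(1+\kappa r_k)\,ds .
$$
Then $\theta_k(p_k^m)=mT$ and $\kappa q_k(t)=\theta_k(t)-\theta_k(0)-t$. Each $\theta_k$ is increasing with slope at most $1+\frac54\kappa$. So $\operatorname{osc}\theta\le(1+\frac54\kappa)\Lambda$ at $t=0$ and at each $t=\min p^m$. Consequently,

$$
\operatorname{osc}q(\min p^m)\le\frac{2\Lambda}\kappa+\frac52\Lambda=\frac{4T}\eta+\frac52\Lambda .
$$

Every $t\ge0$ is within $T+\Lambda$ of such an instant, and $\operatorname{osc}r\le\frac32$. Therefore $\operatorname{osc}q(t)\le4T/\eta+\frac32T+4\Lambda\le5T/\eta$. ∎

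**Corollary 1.** For exact sharing within $\mathcal B$, the following hold.

1. With communication, it is possible on all of $\mathcal C(S)$ if $W>S$, and impossible if $W<S$.
2. Without communication, it is possible on all of $\mathcal C(S)$ if $W>2S$, and impossible for regular controllers if $W<2S$.
3. For any fixed lines and all admissible loads, every controller needs $W\ge\Delta_A$, while $W>4\Delta_A$ suffices without communication.

*Proof:* Statement 2 follows from Theorems 2 and 3. Statement 3 follows from Lemma 1 and Theorem 3. The negative part of statement 1 is Lemma 1 for the two-node network.

For the positive part, choose positive $\eta\le1/8$, $\gamma$ and $\tau$ with $(1+3\eta)S+\frac32\gamma\tau\le W$. Exchange the charges every $\tau$ seconds, and hold $e_k=V_+-\gamma(q_k-\min q)$ in (III.1).

If $\gamma(q_j-q_i)>(1+3\eta)S$ at a sampling instant, P3 shows that this quantity does not increase during the next period. Otherwise it increases by at most $\frac32\gamma\tau$. Hence $\gamma\operatorname{osc}q\le W$ at every sampling instant, and the set-points stay in $\mathcal B$. ∎

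**Remark 3.** Exactness survives errors of size at most $\nu$ in the voltage readings of (III.3). In that formula, replace $\phi$ by the function that is $0$ below $V_-+\nu$, is $1$ above $V_+-\nu$, and is affine between them. Identity (III.8) still holds for these readings, with contraction factor
$$
\frac{2(1+3\eta)S+2\nu}{W-2\nu}.
$$
Theorem 3 remains valid when this is less than $1-2\eta$, which can be arranged if $W>2S+4\nu$.

### B. Steady state

For a constant network, the instantaneous currents between bursts also become nearly proportional. In this subsection $Y$ and $J$ are constant and $Y_s\ne0$.

Then $Y$ is positive definite. So (III.5) has a unique minimizer, also for $\eta=0$, which depends continuously on $(e,\eta)$. Write $U_\eta(e)$ and $R_\eta(e)$ for the resulting voltages and ratios. Put $g_k=G_{kk}/I_k^{max}$ and $K=\max_kY_{kk}/I_k^{max}$.

**Lemma 4.** Let $e,e'\in\mathcal B^n$ and $e'\le e+b\mathbf1$, where $b\ge0$.

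1. If $\eta b=0$, then $U_\eta(e')\le U_\eta(e)+b\mathbf1$.
2. For every $k$, $R_0(e')_k\ge R_0(e)_k-K\big(b-(e_k'-e_k)\big)$.

*Proof:* Let $(u,r)$ and $(u',r')$ be the two solutions, and put $z=u'-u$. Then

$$
r_k'-r_k=\sum_{j\ne k}a_{kj}(z_k-z_j)+g_kz_k .
\tag{III.10}
$$

Suppose that $z_k=\max z>b$. Then $u_k'-e_k'>u_k-e_k$, so (III.1) gives $r_k'-\underline r_k'\le r_k-\underline r_k$. Thus $r_k'-r_k\le\eta b/W=0$.

Every term on the right of (III.10) is nonnegative. Hence $g_k=0$ and all neighbors of $k$ also maximize $z$. Connectivity now gives $Y_s=0$, a contradiction. This proves statement 1.

Statement 2 is clear if $r_k'\ge r_k$. Otherwise (III.1), with $\eta=0$, gives $u_k'\ge e_k'$ and $u_k\le e_k$. So $z_k\ge e_k'-e_k$. Since $z\le b\mathbf1$, equation (III.10) yields $r_k'-r_k\ge K(z_k-b)$, which proves the claim. ∎

**Theorem 4.** For a constant microgrid in $\mathcal C(S)$ with $Y_s\ne0$ and $W>2S$,

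$$
\lim_{\eta\to0}\ \limsup_{m\to\infty}\ \sup_{t\in H^m}\operatorname{osc}r(t)=0 .
$$

Each $H^m$ occupies at least a fraction $1-\eta/5$ of every converter's $m$th cycle.

*Proof:* The last statement follows from the lengths found in Theorem 3 and $B/T=\eta/5$.

For a constant network, a burst defines a map $p^m\mapsto c^m$ that commutes with a common time shift. This map is also order preserving. To see this, rewrite (III.8) as

$$
t_k^{l+1}=\alpha'+5\Lambda+\int_{\alpha'}^\infty\phi\big(U_\eta(e(s))_k\big)\,ds ,
$$

where $\alpha'\le\min t^l$ is arbitrary, and $e_j(s)$ equals $V_+$ for $s<t_j^l$ and $V_-$ otherwise. Lemma 4 with $b=0$ makes the right side nondecreasing in $t^l$. These two properties give

$$
\min(p^{m+1}-p^m)\le c_1^{m+1}-c_1^m\le\max(p^{m+1}-p^m).
\tag{III.11}
$$

Define

$$
\bar e^m=V\mathbf1+\frac W{2\Lambda}(p^m-c_1^m\mathbf1),\qquad
\varrho^m=R_0(\bar e^m),\qquad \hat\varrho^m=Q^m/T .
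$$

By Lemma 3, $\bar e^m\in\mathcal B^n$, $\operatorname{osc}\bar e^m\le W/2$ and $\|e^m-\bar e^m\|_\infty\le\eta W/2$. On $H^m$ the ratios equal $R_\eta(e^m)$. By uniform continuity and $B/T=\eta/5$, both $R_\eta(e^m)$ and $\hat\varrho^m$ are within $\omega$ of $\varrho^m$ in the maximum norm. Here $\omega$ is independent of $m$ and tends to $0$ with $\eta$.

Put $h=\eta W/4$. Equations (III.9) and (III.11) give

$$
\bar e^{m+1}-\bar e^m=h(\xi^m\mathbf1-\hat\varrho^m),\qquad
\min\hat\varrho^m\le\xi^m\le\max\hat\varrho^m .
\tag{III.12}
$$

Apply statement 2 of Lemma 4 with $b=h(\xi^m-\min\hat\varrho^m)$. Apply it again with the two set-point vectors exchanged and $b=h(\max\hat\varrho^m-\xi^m)$. The result is

$$
Kh(\min\varrho^m-2\omega)\le\varrho_k^{m+1}-(1-Kh)\varrho_k^m\le Kh(\max\varrho^m+2\omega).
\tag{III.13}
$$

Take $\eta$ small enough that $Kh<1$. Write $\sigma_m=\operatorname{osc}\varrho^m$. By (III.13), $\sigma_{m+l}\le\sigma_m+4Kh\omega l$.

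Fix $\zeta>0$ and let $M=\lceil\zeta/h\rceil$. Let $i$ and $j$ attain the maximum and minimum of $\varrho^{m+M}$, and set

$$
s_l=\sigma_m+4Kh\omega l-(\varrho_i^{m+l}-\varrho_j^{m+l})\ge0 .
$$

By (III.13), $s_{l+1}\ge(1-Kh)s_l$. Hence $s_M\ge\vartheta s_l$ for $0\le l\le M$, where $\vartheta=(1-Kh)^M$.

Summing (III.12) over $M$ steps and using $\operatorname{osc}\bar e\le W/2$ shows that some $l<M$ satisfies $\varrho_i^{m+l}-\varrho_j^{m+l}\le W/(hM)+2\omega$. Therefore

$$
\sigma_{m+M}\le(1-\vartheta)\sigma_m+\vartheta\Big(\frac W{hM}+2\omega\Big)+4KhM\omega ,
$$

and so

$$
\limsup_{m\to\infty}\sigma_m\le\frac W{hM}+2\omega+\frac{4KhM\omega}\vartheta .
$$

As $\eta\to0$, we have $hM\to\zeta$, $\vartheta\to e^{-K\zeta}$ and $\omega\to0$. The bound thus tends to $W/\zeta$. Since $\zeta$ is arbitrary and $\operatorname{osc}r\le\sigma_m+2\omega$ on $H^m$, the theorem follows. ∎

## IV. Numerical examples

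The values below are computed from the results above. They are not simulations.

The three-node network of [1] has lines of $1$, $0.5$ and $0.4\ \Omega$ and ratings of $30$ A. Its star equivalent has rated drops $150/19$, $120/19$ and $60/19$ V. By (II.3), $S_A\le150/19$ V. Checking the vertices of the load cube gives $\Delta_A=140/19$ V, attained at $d=(0,1,1)$. To cover all admissible loads, any controller therefore needs a band wider than $7.36$ V. A band of $15.8$ V suffices without communication.

Next consider a $380$ V common bus with any number of converters and admissible loads. Suppose each cable drops at most $1\%$ at rated current, so that $S=3.8$ V. A band of $\pm2\%$ has $W=15.2$ V and satisfies (III.7) with $\eta=1/8$.

Taking $N=8$ and $\Lambda=1$ ms gives $T=1.72$ s. The ratios stay in $[-0.25,1.25]$, and the per-unit charges never differ by more than $69$ s of rated current. With the same band and two identical converters on such cables at their maximal drop, every linear decentralized controller has a worst-case error of at least $20\%$ of the rating.

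## V. Conclusion

For time-varying resistive microgrids with loads within the local ratings and inversion voltage at most $S$, exact average current sharing has critical band $S$ with communication and $2S$ without it. Linear decentralized control cannot attain it in any band.

The factor of two is sharp for this class. For an individual network the decentralized threshold is only located between $\Delta_A$ and $2S_A\le4\Delta_A$, and the boundary case $W=2S$ is not settled. As in [1], line inductances and converter dynamics are neglected. The construction also assumes instantaneous current limiting, exact current measurements and equal timer rates, and its time constants grow without bound as $W$ approaches $2S$.
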